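# Optimal Curvature-Independent Consensus Rates on Hadamard Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work determines how fast a network can average points of a Hadamard manifold when the guarantee may not depend on curvature. In $R$ rounds, weighted Fréchet-mean consensus reduces disagreement by $\sigma^R$, where $1-\sigma$ is the spectral gap. In Euclidean space, negative weights improve this to $2e^{-R\sqrt{2(1-\sigma)}}$. We prove that no algorithm recovers this improvement uniformly over Hadamard manifolds, even with unlimited messages and computation. On every network and for every $R$, the optimal contraction factor equals that of the fastest mixing Markov chain on the $R$-hop graph, and a weighted Fréchet mean attains it. Its worst case for a given gap is exactly $\sigma^R$. Analogous formulas hold for estimating the Fréchet mean, and all lower bounds already hold for positive-definite matrices. In hyperbolic spaces, by contrast, the Fréchet mean can be estimated at the accelerated rate, with a constant independent of curvature, dimension and network size.

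## I. Introduction

Distributed algorithms for covariance matrices and hyperbolic embeddings need a way to average manifold-valued data over a network. A standard choice is implicit consensus, in which each agent moves to a weighted Fréchet mean of its neighbors' points [2]. Cai, Sahinoglu and Shahrampour [1] recently used this step to obtain curvature-independent regret bounds in which the network appears only through its spectral gap.

Their analysis rests on two properties of the step. It does not increase the mean squared distance to any comparator, and it contracts the square root of the Fréchet variance by $\sigma_2(W)$, where $W$ is the communication matrix. In Euclidean space, Chebyshev gossip also has the first property, and it needs only $O((1-\sigma_2(W))^{-1/2})$ rounds to halve the disagreement. This raises a question: *is Fréchet-mean consensus the fastest curvature-independent step with these properties, or can it be accelerated?*

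Acceleration requires an agent to extrapolate beyond the convex hull of the data it has received. We show that on positive-definite matrices this can be impossible for lack of information. Many flats pass through almost the same local data and then separate, and all agents can be left uncertain about the true flat simultaneously. Our contributions are the following.

- **Exact rates on every network.** We compute the optimal $R$-round contraction factor, and the optimal error in estimating the Fréchet mean, over all algorithms (Theorem III.4). Each equals the value of the corresponding Euclidean weight-design problem restricted to nonnegative weights.
- **No acceleration in the spectral gap.** Over networks with $\sigma_2(W)\le\sigma$, the worst case of both quantities is exactly $\sigma^R$ (Theorem III.5). Repeating the consensus step of [1], [2] therefore has the minimax contraction factor, including the constant.
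- **Acceleration in hyperbolic space.** In hyperbolic spaces, Fréchet means with signed weights attain the Chebyshev rate in network-averaged error, up to an absolute constant (Theorem III.6). Negative curvature alone thus does not prevent accelerated estimation.

### A. Literature Review

**Riemannian Consensus.** Intrinsic consensus schemes were studied in [5], [6]. Chen and Sun [2] proved the contraction factor $\sigma_2(W)$ on Hadamard manifolds. Nguyen and Uribe [4] extended the analysis to positive curvature and noted that the factor is sharp for one averaging step with the given $W$. These results concern particular update rules.

The closest work on acceleration is that of Hu, Qiu and Xu [3]. They apply accelerated gossip to loss *functions* and minimize the resulting signed combinations. This works on every Hadamard manifold and controls every agent, but uses $O((1-\sigma_2(W))^{-1/2}\log n)$ rounds per mixing phase for $n$ agents. Our signed step is their idea applied to squared distances. For the network-averaged error, we show that the dependence on $n$ disappears in hyperbolic space, whereas some dependence on $n$ is unavoidable for positive-definite matrices.

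**Acceleration and Its Obstructions.** Euclidean weight design with and without negative weights was formulated in [7] and [8], respectively. Accelerated gossip underlies the methods of [9], [10]. Negative curvature is known to obstruct Nesterov acceleration, already in the hyperbolic plane [11], [12]. Those are oracle lower bounds for a single optimizer, whereas ours count communication rounds. To our knowledge, the optimal curvature-independent consensus rate over all algorithms has not been determined before.

## II. Preliminaries

Throughout, $\mathcal M$ is a Hadamard manifold with distance $d$, logarithmic map $\operatorname{Log}$ and closed balls $B(o,\lambda)$. We write $\mathbb H^m_\kappa$ for real hyperbolic space of curvature $-\kappa$. We write $\mathcal P_m$ for the $m\times m$ positive-definite matrices with the affine-invariant distance
$$d(X,Y)=\|\log(X^{-1/2}YX^{-1/2})\|_F.$$
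Inversion and the maps $X\mapsto U\cdot X:=UXU^\top$, for invertible $U$, are isometries of $\mathcal P_m$ [15].

For an $n$-tuple $v$ of scalars or Hilbert-space vectors, set $\|v\|_n^2:=\frac1n\sum_i|v_i|^2$. An $n\times n$ matrix $Q$ with spectral norm $\|Q\|$ satisfies $\|Qv\|_n\le\|Q\|\|v\|_n$. Let $J:=\frac1n\mathbf 1\mathbf 1^\top$.

### A. Problem Formulation

*1) Consensus Rules:* Agent $j\in[n]$ holds a point $y_j\in\mathcal M$. The Fréchet function, mean and variance of $y=(y_j)$ are
$$F_y(p):=\frac1n\sum_{j=1}^n d^2(y_j,p),\qquad \bar y:=\arg\min F_y,\qquad V_F(y):=F_y(\bar y).$$

Fix $R\ge1$, and let $N_i$ be the set of agents within $R$ hops of $i$, including $i$. An *$R$-round rule* is a family of Borel maps
$$x_i=\mathcal A_i\big((y_j)_{j\in N_i}\big)\in\mathcal M,\qquad i\in[n].$$
The maps may depend on the manifold and on the whole network. This covers deterministic $R$-round protocols with arbitrary messages and local computation.

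A rule is *Fejér* if $F_x(p)\le F_y(p)$ for all inputs $y$ and all $p\in\mathcal M$. This is the comparator inequality that makes the regret analysis of [1] telescope. It also excludes trivial rules, such as always returning a fixed point.

The optimal contraction factor and the optimal estimation error are
$$\operatorname{Con}_R(\mathcal M):=\inf_{\text{Fejér rules}}\ \sup_y\sqrt{\frac{V_F(x)}{V_F(y)}},\qquad 
\operatorname{Est}_R(\mathcal M):=\inf_{\text{all rules}}\ \sup_y\sqrt{\frac{F_x(\bar y)}{V_F(y)}},$$
where the suprema are over inputs with $V_F(y)>0$. Both ratios are unchanged when the metric is rescaled. Allowing inputs of any diameter is therefore equivalent to fixing the diameter and allowing any curvature scale.

*2) Weight Design:* A matrix $P=(p_{ij})$ is *$R$-local* if $P\mathbf 1=\mathbf 1$ and $p_{ij}=0$ for $j\notin N_i$. Define
$$\begin{aligned}
\alpha_R&:=\min\{\|P-J\|: P\text{ is $R$-local},\ p_{ij}\ge0,\ P^\top\mathbf 1=\mathbf 1\},\\
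\beta_R&:=\min\{\|P-J\|: P\text{ is $R$-local},\ p_{ij}\ge0\}.
\end{aligned}$$
In the first problem, $P$ may be replaced by $(P+P^\top)/2$. Hence $\alpha_R$ is the value of the fastest mixing Markov chain problem [8] on the $R$-hop graph.

### B. Assumptions

**Assumption II.1 (Network).** The $n\ge2$ agents form a connected undirected graph. The matrix $W$ is symmetric and doubly stochastic, vanishes on distinct nonadjacent pairs, and satisfies $\sigma_2(W)=\|W-J\|\le\sigma$ for some $\sigma\in(0,1)$.

This assumption is in force throughout. Taking $P=W^R$ gives
$$\beta_R\le\alpha_R\le\sigma^R.\tag{1}$$
If $T_R$ is the Chebyshev polynomial of degree $R$, then $P^{\rm Ch}:=T_R(W/\sigma)/T_R(1/\sigma)$ is $R$-local and
$$\|P^{\rm Ch}-J\|\le\frac1{T_R(1/\sigma)}\le 2e^{-R\sqrt{2(1-\sigma)}}.\tag{2}$$
In Euclidean space, the rule $x=P^{\rm Ch}y$ is Fejér, so (2) bounds both $\operatorname{Con}_R$ and $\operatorname{Est}_R$ there.

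### C. Auxiliary Lemmas

The following facts are standard.

**Lemma II.2 ([13], [14]).** On a Hadamard manifold:

1. For every unit-speed geodesic $\ell$ and point $x$, the function $\tau\mapsto d^2(x,\ell(\tau))-\tau^2$ is convex.
2. $|\operatorname{Log}_px-\operatorname{Log}_px'|\le d(x,x')$ for all $p,x,x'$.
3. If $x$ is the Fréchet mean of $(y_j)$ with probability weights $(w_j)$, then $\sum_jw_j\operatorname{Log}_xy_j=0$ and, for all $p$,
$$\sum_jw_jd^2(p,y_j)\ge d^2(p,x)+\sum_jw_jd^2(x,y_j).\tag{3}$$

**Lemma II.3 (Følner sets [16]).** A group generated by finitely many upper triangular matrices $U_i$ with unit diagonal is nilpotent, hence amenable. In particular, for every $\eta>0$ it has a finite nonempty subset $\mathcal F$ such that, for all $i$,
$$|\{g\in\mathcal F:gU_i\in\mathcal F\}|\ge(1-\eta)|\mathcal F|.$$

For a kernel $h:X\times Y\to\mathbb R$, let $\gamma(h)$ be its *factorization norm* [17]. This is the infimum of $\sup_x|\Phi(x)|\sup_y|\Psi(y)|$ over Hilbert-space representations $h(x,y)=\langle\Phi(x),\Psi(y)\rangle$.

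**Lemma II.4.** The norm $\gamma$ is countably subadditive and is submultiplicative under pointwise products. For a function of only one variable, it is at most the supremum norm. Moreover, for $y_j\in Y$, $w\in\mathbb R^n$ and $Q=(q_{ij})$,
$$\Big\|\Big(\sup_{x\in X}\Big|\sum_jq_{ij}w_jh(x,y_j)\Big|\Big)_i\Big\|_n\le\gamma(h)\|Q\|\|w\|_n.\tag{4}$$

*Proof.* The first claims follow from direct sums, tensor products and one-dimensional representations. For (4), apply $Q$ to the tuple $(w_j\Psi(y_j))_j$ and use Cauchy–Schwarz. ∎

## III. Algorithm and Main Results

### A. Weighted Fréchet-Mean Consensus

All our upper bounds use the following rule.

> **Algorithm 1: Fréchet-Mean Consensus with Real Weights**
>
> **Input:** points $y_j\in\mathcal M$ and an $R$-local matrix $P$.
>
> 1. Relay the inputs for $R$ rounds, so that agent $i$ knows $(y_j)_{j\in N_i}$.
> 2. Agent $i$ returns $x_i\in\arg\min_{x\in\mathcal M}\sum_jp_{ij}d^2(x,y_j)$.

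Since the weights sum to one, the objective equals $d^2(x,y_i)+O(1+d(x,y_i))$. Thus a minimizer exists even when some weights are negative, and we fix a Borel selection. The next lemma is a slight variant of [2, Lemma 3].

**Lemma III.1 (Nonnegative Weights).** If all $p_{ij}\ge0$, then Algorithm 1 satisfies
$$V_F(x)\le F_x(\bar y)\le\|P-J\|^2V_F(y).$$
If $P$ is doubly stochastic, the rule is also Fejér.

*Proof.* Put $X_i:=\operatorname{Log}_{\bar y}x_i$ and $Y_j:=\operatorname{Log}_{\bar y}y_j$. Lemma II.2 gives
$$\sum_jp_{ij}|Y_j|^2\ge|X_i|^2+\sum_jp_{ij}|X_i-Y_j|^2.$$
Expanding yields $|X_i|^2\le\langle X_i,(PY)_i\rangle$, so $|X_i|\le|(PY)_i|$. Since $JY=0$, we obtain $\|X\|_n\le\|P-J\|\|Y\|_n$, which is the first claim.

By (3), $d^2(x_i,p)\le\sum_jp_{ij}d^2(y_j,p)$. Averaging over $i$ proves the second claim. ∎

### B. Hidden Flats of Positive-Definite Matrices

The next lemma is the main tool for the lower bounds. It places an arbitrary Euclidean configuration in $\mathcal P_m$ so that no agent can get appreciably closer to the origin than the convex hull of its own view. The last step of the proof combines two classical statistical arguments: Le Cam's two-point method [18] and Hunt–Stein averaging over an amenable group [19].

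**Lemma III.2 (Hidden Flat).** Let $z_1,\dots,z_n\in\mathbb R^k$ have average $\bar z$, let $\varepsilon>0$, and set
$$\delta_i:=\operatorname{dist}\big(0,\operatorname{conv}\{z_j:j\in N_i\}\big).$$
For some $m$, and after rescaling the metric of $\mathcal P_m$ by a constant, there are a random isometric embedding $\iota:\mathbb R^k\to\mathcal P_m$ and a random input $y$ with the following properties.

(a) In every realization, $d(y_j,\iota(z_j))\le\varepsilon$ for all $j$.

(b) In every realization, each point $c$ with $d^2(c,\cdot)\le F_y(\cdot)$ satisfies $d(c,\iota(\bar z))\le\varepsilon$.

(c) Every $R$-round rule satisfies $\mathbb E\,d(x_i,\iota(0))\ge\delta_i-\varepsilon$ for all $i$.

*Proof.* We work in the standard metric and rescale at the end. Choose $\eta\in(0,1)$ such that $(1-\eta)^4\delta_i\ge\delta_i-\varepsilon$ for all $i$. Put $\delta_i':=(1-\eta)\delta_i$. Since (c) is trivial when $\delta_i=0$, the index $i$ below ranges over agents with $\delta_i>0$.

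*Step 1: Separating directions.* Identify $\mathbb R^k$ with $\mathbb R^k\times\{0\}\subset\mathbb R^{k+1}$. Consider the unit vectors $v\in\mathbb R^{k+1}$ satisfying
$$\langle v,z_j\rangle>\delta_i'\qquad\text{for all }j\in N_i.\tag{5}$$
They form an open subset of the sphere. It contains the direction of the point of $\operatorname{conv}\{z_j:j\in N_i\}$ nearest to the origin, whose last coordinate is zero. Hence it contains some $v_i=b_i/|b_i|$, where $b_i\in\mathbb Z^{k+1}$ has a *positive last coordinate*.

*Step 2: A diagonal flat.* Let $A:=\{a\in\mathbb Z^{k+1}:|a|\le L\}$ and $m:=|A|$. The set $A$ is invariant under signed permutations of coordinates, so
$$\sum_{a\in A}\langle a,z\rangle^2=S^2|z|^2,\qquad S^2:=\frac1{k+1}\sum_{a\in A}|a|^2.\tag{6}$$
As $L\to\infty$, we have $S^2/m\to\infty$. Fix $L\ge1$ such that $\sqrt m\,|b_i|\le2\eta S$ for all $i$.

Index matrix rows and columns by $A$, in order of decreasing last coordinate, and let $E_{aa'}$ denote the matrix units. For a parameter $K>0$, define
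$$Z(z):=\operatorname{diag}\big(e^{K\langle a,z\rangle}\big)_{a\in A},\qquad Z_j:=Z(z_j).$$
By (6), $d(Z(z),Z(z'))=KS|z-z'|$.

*Step 3: A shear that agent $i$ can barely detect.* Fix $i$. The sets $A\cap(a+\mathbb Zb_i)$ partition $A$ into arithmetic progressions. Let $a\mapsto a^*$ be the involution that reverses each progression. Then
$$a-a^*=h_av_i,\qquad h_{a^*}=-h_a,$$
for some real numbers $h_a$.

Each progression lies on a chord of the ball of radius $L$. Along this chord, $\langle\cdot,v_i\rangle$ ranges over an interval symmetric about zero. The first and last terms are within $|b_i|$ of the two ends of the chord, and their sum is $a+a^*$. Therefore
$$|h_a-2\langle a,v_i\rangle|=|\langle a+a^*,v_i\rangle|\le|b_i|.$$
Together with (6), this gives
$$\Big(\sum_ah_a^2\Big)^{1/2}\ge2S-\sqrt m\,|b_i|\ge2(1-\eta)S.\tag{7}$$

Define
$$U_i:=I+\sum_{a:h_a>0}e^{K\delta_i'h_a/2}E_{aa^*}.$$
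If $h_a>0$, the last coordinate of $a$ exceeds that of $a^*$. Thus all the matrices $U_i$ are upper triangular with unit diagonal in the same ordering of $A$.

For $j\in N_i$, (5) shows that, as $K\to\infty$,
$$Z_j^{-1/2}U_iZ_j^{1/2}=I+\sum_{a:h_a>0}e^{-Kh_a(\langle v_i,z_j\rangle-\delta_i')/2}E_{aa^*}\longrightarrow I.$$
Consequently,
$$d(U_i\cdot Z_j,Z_j)\longrightarrow0\qquad(j\in N_i).\tag{8}$$

The same shear moves $Z(0)=I$ far away. Up to a permutation, $U_iU_i^\top$ is block diagonal, with a $2\times2$ block for each pair $\{a,a^*\}$ with $h_a>0$. That block has determinant one and a diagonal entry larger than $e^{K\delta_i'h_a}$. The logarithms of both its eigenvalues therefore have modulus at least $K\delta_i'h_a$. By (7),
$$d(I,U_i\cdot I)\ge K\delta_i'\Big(\sum_ah_a^2\Big)^{1/2}\ge2(1-\eta)^2KS\delta_i.\tag{9}$$

*Step 4: The random input.* Let $\nu_X$ be the normalized Riemannian volume on $B(X,1)$. If $d(X,X')=s<1$, both unit balls contain $B(X,1-s)$. By homogeneity, the total variation distance satisfies
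$$\operatorname{TV}(\nu_X,\nu_{X'})\le1-\frac{\operatorname{vol}B(I,1-s)}{\operatorname{vol}B(I,1)},$$
which tends to zero with $s$. Since $m$ is already fixed, (8) lets us choose $K$ so large that
$$\sum_{j\in N_i}\operatorname{TV}(\nu_{Z_j},\nu_{U_i\cdot Z_j})\le\eta\quad\text{for all }i,\qquad \sqrt m\log(em)\le\varepsilon KS.\tag{10}$$

Take $\mathcal F$ from Lemma II.3, and draw $G$ uniformly from $\mathcal F$. Set $\iota(z):=G\cdot Z(z)$. Given $G$, draw the points $y_j\sim\nu_{\iota(z_j)}$ independently. After all distances are divided by $KS$, the map $\iota$ is isometric, and (a) follows from (10).

*Step 5: Proof of (b).* The isometry given by $(GZ(\bar z)^{1/2})^{-1}$ maps $\iota(z)$ to $Z(z-\bar z)$. In this step we may therefore assume that $G=I$ and $\bar z=0$.

Fix $a\in A$ and let $p:=\exp(-\tau E_{aa})$. The matrix $p^{-1/2}cp^{-1/2}$ has the diagonal entry $e^\tau c_{aa}$. Using also $\sum_j\log Z_j=0$, we get
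$$\tau+\log c_{aa}\le d(c,p)\le F_y(p)^{1/2}\le1+\big(\tau^2+K^2S^2\|z\|_n^2\big)^{1/2}.$$
Letting $\tau\to\infty$ gives $c_{aa}\le e$. Since inversion is an isometry, the same argument gives $(c^{-1})_{aa}\le e$. All eigenvalues of $c$ thus lie in $[1/(em),em]$, so
$$d(c,I)\le\sqrt m\log(em)\le\varepsilon KS.$$

*Step 6: Proof of (c).* For $g\in\mathcal F$, let $\phi(g):=\mathbb E[d(x_i,g\cdot I)\mid G=g]$. Suppose that $g$ and $gU_i$ both lie in $\mathcal F$. By (10) and invariance under $g$, the two conditional laws of $(y_j)_{j\in N_i}$ have a common part of mass at least $1-\eta$. Integrating the triangle inequality over this common part yields
$$\phi(g)+\phi(gU_i)\ge(1-\eta)\,d(g\cdot I,gU_i\cdot I)=(1-\eta)\,d(I,U_i\cdot I).$$
There are at least $(1-\eta)|\mathcal F|$ such elements $g$. When we sum over them, each value of $\phi$ is counted at most twice. By (9),
$$\mathbb E\,d(x_i,\iota(0))\ge\tfrac12(1-\eta)^2d(I,U_i\cdot I)\ge(1-\eta)^4KS\delta_i.$$
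Dividing by $KS$ proves (c). ∎

### C. Factorization of Hyperbolic Distances

The upper bound in hyperbolic space uses a Hilbert-space representation of the squared distance. Positive-definite functions of the hyperbolic distance and multiplier bounds for its isometry group are classical [20], [21]. We need the following form, which is uniform over all scales.

**Lemma III.3.** Fix $o\in\mathbb H^m_\kappa$, and write
$$t:=d(o,x),\qquad r:=d(o,y),\qquad H(x,y):=d^2(x,y)-t^2-r^2.$$
For every $\lambda>0$, on $B(o,\lambda)\times\mathbb H_\kappa^m$ we have
$$\gamma\big(H/\max\{r,\lambda\}\big)\le36\lambda.$$

*Proof.* By scaling, assume $\kappa=1$. Let $u,v\in T_o\mathbb H_1^m$ be the unit directions of $x,y$, chosen arbitrarily at $o$. Put $a:=u\tanh t$, $b:=v\tanh r$ and $d:=d(x,y)$. The law of cosines reads
$$\cosh d=\cosh t\cosh r\,(1-\langle a,b\rangle).\tag{11}$$
We use Lemma II.4 throughout. The term $t^2/\max\{r,\lambda\}$ has norm at most $\lambda$, so it remains to treat $d^2-r^2$.

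*Case $\lambda\ge1/2$.* By (11),
$$\operatorname{sech}d=\sqrt{1-|a|^2}\sqrt{1-|b|^2}\sum_{l\ge0}\langle a^{\otimes l},b^{\otimes l}\rangle.$$
This is an inner product of unit vectors, so $\gamma(\operatorname{sech}d)\le1$. The Taylor series of $\log\frac{2}{1+\sqrt{1-w}}$ gives, for $s\ge0$,
$$\chi(s):=\log(2\cosh s)-s=\sum_{l\ge1}\frac1{2l\,4^l}\binom{2l}{l}\operatorname{sech}^{2l}s.$$
The coefficients are positive and sum to $\chi(0)=\log2$. Hence $\chi(d)$ and $\chi(r)$ each have norm at most $\log2$. Expanding the logarithm also gives
$$\gamma\big(\log(1-\langle a,b\rangle)\big)\le-\log(1-\tanh\lambda)=\lambda+\log\cosh\lambda.$$

By (11), the kernel $g:=d-r$ equals
$$g=\log\cosh t+\log(1-\langle a,b\rangle)-\chi(d)+\chi(r).$$
Therefore
$$\gamma(g)\le\lambda+2\log(2\cosh\lambda)=3\lambda+2\log(1+e^{-2\lambda})\le5\lambda.$$
Since $d^2-r^2=2rg+g^2$, its quotient by $\max\{r,\lambda\}$ has norm at most $10\lambda+25\lambda$.

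*Case $\lambda<1/2$.* Define
$$h:=\frac{\cosh d}{\cosh r}-1=\cosh t-1-\sinh t\tanh r\,\langle u,v\rangle.$$
Then $\gamma(h)\le e^\lambda-1<2/3$. Since $r\coth r\le\max\{r,\lambda\}\coth\lambda$, we also have
$$\gamma\Big(\frac{h\,r\coth r}{\max\{r,\lambda\}}\Big)\le(\cosh\lambda-1)\coth\lambda+\sinh\lambda\le2\sinh\lambda.\tag{12}$$

The substitution $w=e^\theta$ shows that
$$\int_0^\infty\frac{d\theta}{\cosh\theta+\cosh s}=\frac{s}{\sinh s}.$$
Multiply by $2\sinh s$ and integrate from $s=r$ to $s=d$. With $\omega:=\cosh r/(\cosh\theta+\cosh r)\in(0,1)$, this gives
$$d^2-r^2=2\int_0^\infty\log(1+\omega h)\,d\theta=2\sum_{l\ge1}\frac{(-1)^{l+1}}{l}h^l\int_0^\infty\omega^l\,d\theta.$$
Each integral in the series depends only on $r$ and is at most $r\coth r$, so the series converges absolutely. By (12),
$$\gamma\Big(\frac{d^2-r^2}{\max\{r,\lambda\}}\Big)\le4\sinh\lambda\sum_{l\ge1}(2/3)^{l-1}=12\sinh\lambda\le13\lambda.\qquad\blacksquare$$

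### D. Main Results

We first combine Lemma III.2 with convex duality to obtain the exact rates.

**Theorem III.4 (Optimal rates on every network).** For every network and every $R\ge1$,
$$\begin{aligned}
\sup_{\mathcal M}\operatorname{Con}_R(\mathcal M)&=\sup_m\operatorname{Con}_R(\mathcal P_m)=\alpha_R,\\
\sup_{\mathcal M}\operatorname{Est}_R(\mathcal M)&=\sup_m\operatorname{Est}_R(\mathcal P_m)=\beta_R,
\end{aligned}$$
where $\mathcal M$ ranges over all Hadamard manifolds. Algorithm 1 with the corresponding optimal nonnegative weights attains each value.

*Proof.* Lemma III.1 gives both upper bounds. It remains to prove the lower bounds for $\mathcal P_m$.

*A worst-case Euclidean configuration.* Let $\mathcal S$ be the feasible set defining $\alpha_R$ or $\beta_R$, and let $\theta$ be the corresponding value. Put
$$\mathcal Z:=\{\Sigma\succeq0:\Sigma\mathbf 1=0,\ \operatorname{tr}\Sigma=1\}.$$
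Both sets are compact and convex. The function $\operatorname{tr}(P\Sigma P^\top)$ is convex in $P$ and linear in $\Sigma$. Its maximum over $\mathcal Z$ is $\|P(I-J)\|^2=\|P-J\|^2$.

By the minimax theorem, some $\Sigma\in\mathcal Z$ satisfies $\operatorname{tr}(P\Sigma P^\top)\ge\theta^2$ for all $P\in\mathcal S$. Writing $n\Sigma$ as a Gram matrix gives vectors $z_j$ with
$$\bar z=0,\qquad\|z\|_n=1,\qquad\|Pz\|_n\ge\theta\quad\text{for all }P\in\mathcal S.\tag{13}$$

We will also use a consequence of Lemma III.2(c) and the convexity of $\|\cdot\|_n$. For any configuration and any rule, some realization satisfies
$$F_x(\iota(0))^{1/2}\ge\|\delta\|_n-\varepsilon.\tag{14}$$
The configurations below are nonconstant, so (a) ensures $V_F(y)>0$ for small $\varepsilon$.

*Estimation.* Take $\theta=\beta_R$. The rows of $P\in\mathcal S$ can be chosen independently, so (13) says that $\|\delta\|_n\ge\beta_R$. Apply Lemma III.2, fix any rule, and take a realization satisfying (14). By (3), property (b) applies to $c=\bar y$. Together with (a), this gives
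$$F_x(\bar y)^{1/2}\ge\beta_R-2\varepsilon,\qquad V_F(y)^{1/2}\le1+\varepsilon.$$
Letting $\varepsilon\to0$ proves the claim.

*Contraction.* Take $\theta=\alpha_R$. We encode the column constraints in one additional coordinate.

Minimizing $\|Pz\|_n^2$ over $\mathcal S$ is a feasible convex quadratic program with linear constraints. The column constraints therefore have Lagrange multipliers. That is, there is $\psi\in\mathbb R^n$ such that every nonnegative $R$-local $P$ satisfies
$$\|Pz\|_n^2+\frac2n\sum_j\psi_j\Big(\sum_ip_{ij}-1\Big)\ge\alpha_R^2.$$
Adding a constant to $\psi$ leaves this inequality unchanged, so assume $\sum_j\psi_j=0$.

For $s\ge1$, define $z_j':=(z_j,s+\psi_j/s)$. This configuration has average $(0,s)$ and variance $v:=1+\|\psi\|_n^2/s^2$. For every nonnegative $R$-local $P$,
$$\|Pz'\|_n^2\ge\|Pz\|_n^2+s^2+\frac2n\sum_i(P\psi)_i\ge s^2+\alpha_R^2.$$
Apply Lemma III.2 to $z'$ with $\varepsilon<1$, and fix a Fejér rule. By (14), some realization satisfies
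$$F_x(\iota(0))^{1/2}\ge\sqrt{s^2+\alpha_R^2}-\varepsilon.\tag{15}$$

Consider the unit-speed geodesic $\ell(\tau):=\iota(0,s-\tau)$, so that $\ell(s)=\iota(0)$. By Lemma II.2, the function $f(\tau):=F_x(\ell(\tau))-\tau^2$ is convex. The Fejér property and (a) give
$$f(\tau)\le\big(\sqrt{\tau^2+v}+\varepsilon\big)^2-\tau^2=2\varepsilon\tau+O(1)\qquad(\tau\to\infty).$$
Every secant slope of $f$ is therefore at most $2\varepsilon$. Using (15) and $\alpha_R\le1$, we obtain
$$F_x(\ell(0))=f(0)\ge f(s)-2\varepsilon s\ge\alpha_R^2-4\varepsilon(s+1).$$

Finally, (3) and the Fejér property give $d^2(\bar x,\cdot)\le F_x\le F_y$. Property (b) then yields $d(\bar x,\ell(0))\le\varepsilon$. Thus
$$V_F(x)^{1/2}\ge F_x(\ell(0))^{1/2}-\varepsilon,\qquad V_F(y)^{1/2}\le\sqrt v+\varepsilon.$$
Letting $\varepsilon\to0$ shows that $\sup_m\operatorname{Con}_R(\mathcal P_m)\ge\alpha_R/\sqrt v$. Letting $s\to\infty$ completes the proof. ∎

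We next show that (1) is sharp. The networks are random Cayley graphs in the style of Alon and Roichman [22], with biased generators.

**Theorem III.5 (No acceleration in the spectral gap).** Fix $\sigma\in(0,1)$ and $R\ge1$. Over all networks satisfying Assumption II.1,
$$\sup\alpha_R=\sup\beta_R=\sigma^R.$$
Moreover, for every $c<\sigma^R$, there are such a network and an integer $m$ for which every $R$-round rule on $\mathcal P_m$ has a nonconstant input with
$$\frac1n\sum_{i=1}^nd(x_i,\bar y)\ge c\,V_F(y)^{1/2}.\tag{16}$$

*Proof.* Fix $0<c<\sigma^R$. Choose $\eta\in(0,\sigma)$ such that $\xi:=\sigma-\eta$ satisfies $\xi^R-\eta>c$.

The agents are the elements of $\mathbb F_2^k$. Draw $q:=k^2$ vectors $g_1,\dots,g_q\in\mathbb F_2^k$ whose entries are independent and equal to one with probability $(1-\xi)/2$. Define
$$w_{uv}:=\frac1q\,|\{a:u+v=g_a\}|,$$
and join distinct agents $u,v$ when $w_{uv}>0$. The matrix $W$ is symmetric and doubly stochastic.

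Its eigenvalue at a nonzero $b\in\mathbb F_2^k$ is $\frac1q\sum_a(-1)^{b\cdot g_a}$. This is an average of independent signs with mean $\xi^{|b|}\in[0,\xi]$, where $|b|$ is the Hamming weight. Hoeffding's inequality gives
$$\Pr(\sigma_2(W)>\sigma)\le2^{k+1}e^{-q\eta^2/2}.\tag{17}$$

Let $z_u:=k^{-1/2}((-1)^{u_1},\dots,(-1)^{u_k})$. These unit vectors have average zero. If $v\in N_u$, then $u+v=\sum_{a\in T}g_a$ for some $T\subseteq[q]$ with $|T|\le R$. For each fixed $T$, the corresponding inner product $\langle z_u,z_v\rangle$ does not depend on $u$. It is an average of $k$ independent signs with mean $\xi^{|T|}\ge\xi^R$. Hence
$$\Pr\big(\langle z_u,z_v\rangle<\xi^R-\eta\text{ for some }u\text{ and }v\in N_u\big)\le(q+1)^Re^{-k\eta^2/2}.\tag{18}$$

The bounds (17) and (18) tend to zero as $k\to\infty$. Fix a realization in which neither event occurs. The network then satisfies Assumption II.1, and $\delta_u\ge\xi^R-\eta>c$ for every agent $u$.

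For every nonnegative $R$-local $P$, it follows that $\|P-J\|\ge\|Pz\|_n>c$. Together with (1), this proves the first claim.

For the second, apply Lemma III.2. For every rule, some realization satisfies
$$\frac1n\sum_ud(x_u,\bar y)\ge\xi^R-\eta-2\varepsilon,\qquad V_F(y)^{1/2}\le1+\varepsilon.$$
Taking $\varepsilon$ small gives (16). ∎

In hyperbolic space, the error in (16) decays at the accelerated rate.

**Theorem III.6 (Acceleration in hyperbolic space).** There is an absolute constant $C$ with the following property. For all $m$ and $\kappa>0$, every network, and every $R$-local $P$ with $\|P-J\|\le1$, Algorithm 1 on $\mathbb H_\kappa^m$ satisfies
$$\frac1n\sum_{i=1}^nd(x_i,\bar y)\le C\|P-J\|\,V_F(y)^{1/2}.$$
In particular, $P=P^{\rm Ch}$ gives the bound $2Ce^{-R\sqrt{2(1-\sigma)}}\,V_F(y)^{1/2}$.

*Proof.* Let $Q:=P-J$ and $\varepsilon:=\|Q\|$. The claim is immediate if $\varepsilon=0$ or $V_F(y)=0$. Otherwise, rescale the metric so that $V_F(y)=1$. Put $o:=\bar y$, $r_j:=d(o,y_j)$ and $t_i:=d(o,x_i)$, and let $H$ be as in Lemma III.3.

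Optimality of $x_i$, inequality (3) and $Q\mathbf 1=0$ imply
$$0\ge\sum_jp_{ij}\big(d^2(x_i,y_j)-r_j^2\big)\ge t_i^2+\sum_jq_{ij}H(x_i,y_j).$$
Thus, whenever $t_i\le\lambda$,
$$t_i^2\le M_i(\lambda):=\sup_{x\in B(o,\lambda)}\Big|\sum_jq_{ij}H(x,y_j)\Big|.\tag{19}$$

We bound $\|M(\lambda)\|_n$ by splitting the sum according to the size of $r_j$. Terms with $r_j=0$ vanish. By Lemma III.3 and (4), with $w_j=r_j\mathbf 1\{r_j>\lambda\}$, the terms with $r_j>\lambda$ contribute at most $36\varepsilon\lambda$.

For $l\ge0$, let $\mu_l:=2^{-l}\lambda$ and $S_l:=\{j:\mu_l/2<r_j\le\mu_l\}$. Lemma III.3 with the two variables exchanged gives $\gamma(H)\le36\lambda\mu_l$ on $B(o,\lambda)\times B(o,\mu_l)$. Since $\|r\|_n=1$, the set $S_l$ contributes at most
$$36\varepsilon\lambda\mu_l\sqrt{|S_l|/n}\le36\varepsilon\lambda\min\{2,\mu_l\}\le72\varepsilon\lambda\mu_l^{1/4}.$$

Summing the geometric series and using (19), we find an absolute constant $C_1$ such that, for all $\lambda>0$,
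$$\frac1n\sum_{i:t_i\le\lambda}t_i^4\le\|M(\lambda)\|_n^2\le C_1\varepsilon^2\big(\lambda^2+\lambda^{5/2}\big).$$
Multiply by $3\lambda^{-4}$ and integrate over $[\varepsilon,\infty)$ to obtain
$$\frac1n\sum_{i:t_i\ge\varepsilon}t_i\le3C_1\big(\varepsilon+2\varepsilon^{3/2}\big)\le9C_1\varepsilon.$$
The remaining agents contribute at most $\varepsilon$, so $C=1+9C_1$ suffices. The last assertion follows from (2). ∎

**Remark III.7.** The input distribution in Lemma III.2 does not depend on the rule. By conditioning on the random seed, the estimation lower bounds extend in expectation to randomized rules. The hard inputs are large, ill-conditioned matrices, and we do not determine the rates for a fixed matrix size.

The upper bounds count communication rounds only. The signed subproblem may be nonconvex, and Theorem III.6 does not assert that the signed rule is Fejér.

## IV. Numerical Examples

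The following values are computed in closed form.

**A star with four agents.** Take $R=1$, and let $\mathcal L$ be the graph Laplacian, whose eigenvalues are $0,1,1,4$. By symmetry and convexity, an optimal doubly stochastic matrix has the form $P=I-w\mathcal L$ with $0\le w\le1/3$. For this family,
$$\|P-J\|=\max\{|1-w|,|1-4w|\}.$$
Hence $\alpha_1=2/3$. In Euclidean space, the choice $w=2/5$ gives the center a negative self-weight and yields a Fejér rule with factor $3/5$. By Theorem III.4, no one-round Fejér rules achieve a common factor below $2/3$ on all $\mathcal P_m$.

**The hypercube.** Let $n=2^k$, and let $W$ be the lazy random walk on $\{0,1\}^k$, whose spectral gap is $\rho=1/k$. The vectors $z_u$ from the proof of Theorem III.5 satisfy $\langle z_u,z_v\rangle\ge1-2R/k$ for $v\in N_u$. Lemma III.2, (2) and Theorem III.6 then give the following numbers of rounds for guaranteeing a mean error of at most $\frac12V_F(y)^{1/2}$.

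| Spaces, uniformly in dimension | Rounds |
|---|---|
| Euclidean spaces | at most $\lceil\sqrt k\,\rceil$ |
| Hyperbolic spaces of any curvature | $O(\sqrt k)$ |
| Positive-definite matrices | between $k/4$ and $k$ |

The last upper bound holds because the graph has diameter $k$. Since $k/4=\frac14\sqrt{\rho^{-1}\log_2n}$, an accelerated method for Fréchet means on all Hadamard manifolds must pay an overhead that grows with $n$, as the mixing phase of [3] does.

## V. Conclusions

Among all Fejér rules, weighted Fréchet-mean consensus with fastest-mixing weights has the best curvature-independent contraction factor on every network. For guarantees that depend only on the spectral gap, the unaccelerated factor $\sigma^R$ is exact, both for contraction and for estimating the mean. Positive-definite matrices already force these lower bounds, while hyperbolic spaces allow estimation at the Chebyshev rate. Open questions include the optimal rate on $\mathcal P_m$ for fixed $m\ge3$, and whether hyperbolic acceleration is possible with a bounded number of points per message.

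## References

[1] Z. Cai, E. Sahinoglu and S. Shahrampour, "Curvature-independent regret bounds for distributed online optimization on Hadamard manifolds," arXiv:2609.13646.

[2] H. Chen and Q. Sun, "Decentralized online Riemannian optimization with dynamic environments," arXiv:2410.05128.

[3] R. Hu, H. Qiu and W. Xu, "Nearly optimal regret for decentralized online Riemannian optimization," arXiv:2612.16122.

[4] D. T. Nguyen and C. A. Uribe, "On the finite-time analysis of intrinsic decentralized Riemannian optimization," arXiv:2612.47449.

[5] R. Tron, B. Afsari and R. Vidal, "Riemannian consensus for manifolds with bounded curvature," *IEEE Trans. Autom. Control*, vol. 58, 2013.

[6] A. Bellachehab and J. Jakubowicz, "Random pairwise gossip on CAT(κ) metric spaces," arXiv:1405.4190.

[7] L. Xiao and S. Boyd, "Fast linear iterations for distributed averaging," *Systems Control Lett.*, vol. 53, 2004.

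[8] S. Boyd, P. Diaconis and L. Xiao, "Fastest mixing Markov chain on a graph," *SIAM Review*, vol. 46, 2004.

[9] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee and L. Massoulié, "Optimal algorithms for smooth and strongly convex distributed optimization in networks," *ICML*, 2017.

[10] Y. Wan, T. Wei, B. Xue, M. Song and L. Zhang, "Optimal and efficient algorithms for decentralized online convex optimization," arXiv:2402.09173.

[11] L. Hamilton and A. Moitra, "No-go theorem for acceleration in the hyperbolic plane," arXiv:2101.05657.

[12] C. Criscitiello and N. Boumal, "Negative curvature obstructs acceleration for strongly geodesically convex optimization, even with exact first-order oracles," arXiv:2111.13263.

[13] K.-T. Sturm, "Probability measures on metric spaces of nonpositive curvature," *Contemp. Math.*, vol. 338, 2003.

[14] M. Bridson and A. Haefliger, *Metric Spaces of Non-Positive Curvature*. Springer, 1999.

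[15] R. Bhatia, *Positive Definite Matrices*. Princeton University Press, 2007.

[16] A. L. T. Paterson, *Amenability*. American Mathematical Society, 1988.

[17] G. Pisier, *Similarity Problems and Completely Bounded Maps*, 2nd ed. Springer, 2001.

[18] L. Le Cam, "Convergence of estimates under dimensionality restrictions," *Ann. Statist.*, vol. 1, 1973.

[19] J. V. Bondar and P. Milnes, "Amenability: A survey for statistical applications of Hunt–Stein and related conditions on groups," *Z. Wahrsch. Verw. Gebiete*, vol. 57, 1981.

[20] J. Faraut and K. Harzallah, "Distances hilbertiennes invariantes sur un espace homogène," *Ann. Inst. Fourier*, vol. 24, 1974.

[21] J. De Cannière and U. Haagerup, "Multipliers of the Fourier algebras of some simple Lie groups and their discrete subgroups," *Amer. J. Math.*, vol. 107, 1985.

[22] N. Alon and Y. Roichman, "Random Cayley graphs and expanders," *Random Structures Algorithms*, vol. 5, 1994.
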